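# Dimensionally Distributed Learning: Dependence Threshold and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds the iterative conditional expectation algorithm (ICEA, or backfitting) needs in the worst case, when all that is known is a bound on the dependence among the agents' features. No spectral gap, lower bound on a density, smoothness or identifiability is assumed. Dependence is measured by a Rényi divergence of order $p$. For three or more agents and bounded hidden rules there is a sharp threshold at $p=2$, the order of the $\chi^2$ divergence. For $p\ge2$, the worst-case excess error after $n$ rounds is $n^{-1+o(1)}$, and the growth of the correction factor is identified in each regime. For $p<2$, no number of rounds guarantees any progress. When the likelihood ratio is bounded by $K$, the best additive rule has components bounded in terms of $K$ and the number of agents alone. The worst-case error is then of order $K^2/n$ for two agents and $e^{\Theta(K)}/n$ for three or more.

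## I. Introduction

In dimensionally distributed learning, each of several agents observes some of the features of every instance, and a fusion center holds the outcomes. Zheng, Kulkarni and Poor [1] proposed to train such a system by passing a residual from agent to agent. Their algorithm, ICEA, is the backfitting algorithm for additive models [2], [3], and each of its rounds is a round of communication. They asked whether it converges, to what limit, and how fast. They proved that a round is non-expansive for two agents. For polynomial rules in two Gaussian features of correlation $\rho$, they showed that it contracts squared distance by $\rho^4$. In that example, the cost of learning is governed by the dependence between the agents. The present paper finds the corresponding law for arbitrary distributions and any number of agents.

Convergence of the residual follows from Halperin's theorem on products of projections [4], [5]. Existing rates are of two kinds. The first is geometric, and is usually derived from compactness of the conditional expectation operators [2], [6], [7]. Its ratio depends on angles between function spaces, and an event of arbitrarily small probability can make these angles arbitrarily small. Without positive angles, convergence can be arbitrarily slow [8]. The second kind is polynomial [9], [10]. The best such result, due to Reich and Zalas [10], gives squared error $O(1/n)$ when the best additive rule has square-integrable components, with a constant that depends on their size. Neither kind gives a number of rounds that suffices for all distributions with a given amount of dependence.

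The main step here is to bound the size of the components. For two agents, large components can be reduced by truncation. For three, truncation destroys the cancellation among them, a difficulty already visible in an example of Simons [11]. We instead reduce the components modulo a common period, chosen by Dirichlet's approximation theorem, and then clip them.

Several ideas come from elsewhere. Dirichlet's theorem is used in a similar way for rectification in additive number theory [12]. Our iteration over clipping levels is of De Giorgi's type [13]. The bound on components is an infinite-dimensional relative of the weight-independent bounds for finite least-squares problems [14], [15], whose constants grow with the size of the problem. The two-agent argument is close in spirit to the approximation of slow eigenfunctions by step functions in [16].

## II. Description of the Problem

There are real features $X_1,\dots,X_M$ and $D\ge2$ agents. Agent $j$ observes $Z_j=X_{F_j}$, and $Z_{-j}$ denotes the observations of all the other agents. The *design* is the law $\mu$ of $Z=(Z_1,\dots,Z_D)$, and $\mu_j$ is the law of $Z_j$. The hidden rule is a measurable function $\phi(Z)$ with $|\phi|\le1$. Independent zero-mean noise affects neither the updates nor differences of risks, so we omit it. As in [1], each agent computes conditional expectations exactly. We write $E_j=\mathbb E[\,\cdot\mid Z_j]$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

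An *additive rule* is a function $G=\sum_j g_j(Z_j)$ with real-valued measurable *components* $g_j$. The components need not be integrable. Put

$$R(G)=\mathbb E(\phi-G)^2,\qquad R^*=\inf_{G\text{ additive}}R(G).$$

Let $G_n$ be the output of ICEA after $n$ rounds, started from zero. Its *excess error* $R(G_n)-R^*$ lies in $[0,1]$.

## III. Dependence Restrictions

We measure how much one agent's observation reveals about all the others. For each $j$, let $\nu_j$ be a law for $Z_{-j}$ under which every $Z_k$, $k\ne j$, keeps its marginal $\mu_k$. Two natural choices are the true law of $Z_{-j}$ and the product $\bigotimes_{k\neq j}\mu_k$. Define the likelihood ratios

$$w_j=\frac{d\mu}{d(\mu_j\otimes\nu_j)},\qquad w=\max_j w_j .$$

For $1<p\le\infty$ and $K\ge1$, the design has *dependence at most $K$ in order $p$* if, for some choice of the $\nu_j$, these ratios exist and

$$(\mathbb E\,w^{p-1})^{1/(p-1)}\le K .$$

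For $p=\infty$ this means $w\le K$ almost surely. Expectations are always under $\mu$. Thus $(p-1)^{-1}\log\mathbb E w_j^{p-1}$ is the Rényi divergence of order $p$ of $\mu$ from $\mu_j\otimes\nu_j$, and $\mathbb Ew_j-1$ is the $\chi^2$ divergence. The condition becomes stronger as $p$ increases.

For the Gaussian pair of [1], $\mathbb Ew=1/(1-\rho^2)$. Every nondegenerate Gaussian design with disjoint feature sets has finite dependence in some order $p>2$. The condition also allows densities that vanish on large sets, disconnected supports, and nontrivial additive rules that are identically zero.

The quantity to be determined is

$$\mathcal E_n(p,K,D)=\sup\{R(G_n)-R^*\},$$

where the supremum is over all such designs and all rules with $|\phi|\le1$.

We record one consequence of the definition. Let $j\neq k$, and suppose that $\mu_j(A)\le a$ and $\mu_k(A')\le a$. Splitting according to whether $w\le\kappa$ gives

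$$\mathbb P(Z_j\in A,\ Z_k\in A')\le\Psi(a):=\inf_{\kappa>0}\{\kappa a^2+\mathbb P(w>\kappa)\}.\tag{1}$$

Since $w>0$ almost surely, $\Psi(a)>0$ for $a>0$.

## IV. Iterative Conditional Expectation Algorithm

### A. Basic Idea

The fusion center stores the residual, which is initially $\phi$. The agents are visited in the order $1,\dots,D$. On its turn, an agent computes the conditional expectation of the residual and adds it to its own estimator. The center subtracts the same function from the residual.

### B. ICEA in Detail

Let $\mathcal H=\bigoplus_jL^2(\mu_j)$, and define $B:\mathcal H\to L^2(\mu)$ by $Bg=\sum_jg_j$. A round that starts with residual $f$ produces the increments

$$\Delta f=(d_1,\dots,d_D),\qquad d_j=E_j(f-d_1-\dots-d_{j-1}),$$

and leaves the residual $Tf=f-B\Delta f$. Thus $T=(I-E_D)\cdots(I-E_1)$. The vector of individual estimators evolves by

$$g^{(n+1)}=g^{(n)}+\Delta(\phi-Bg^{(n)}),\qquad G_n=Bg^{(n)}.$$

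The following lemma holds for every design, including designs with overlapping feature sets. It is proved in the Appendix.

**Lemma 1.** *Let $S=I-\Delta B$. Then $\|S^n\|\le14D^2$, the powers $S^n$ converge strongly, and*

$$\|T^nBg\|^2\le196D^6\|g\|^2/n\qquad(g\in\mathcal H,\ n\ge1).$$

The $O(1/n)$ estimate is that of [10], with an explicit constant. The statement about $S$ concerns the individual estimators. If $g^*\in\mathcal H$ minimizes $R(Bg)$, then $g^{(n)}-g^*=-S^ng^*$. Hence the individual estimators converge in $L^2$ whenever such a minimizer exists.

Let $\Pi$ be the orthogonal projection onto the closure of the range of $B$. This subspace is invariant under $T$, and $T$ fixes its orthogonal complement. Therefore $R(G_n)=R(\Pi\phi)+\|T^n\Pi\phi\|^2$.

Now let $H$ be an additive rule with components bounded by $\Lambda$. We have

$$\|T^n\Pi\phi\|\le\|\Pi\phi-H\|+\|T^nH\|,\qquad \|\Pi\phi-H\|^2=R(H)-R(\Pi\phi),$$

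and $R(\Pi\phi)\ge R^*$. Lemma 1 then gives

$$R(G_n)-R^*\le2\,(R(H)-R^*)+400D^7\Lambda^2/n .\tag{2}$$

It remains to find nearly optimal rules with small components.

## V. Theoretical Analysis of ICEA

### A. The threshold and the rates

**Theorem 1.** *Let $D\ge3$ and $K\ge K_0(p)$, where $K_0(p)$ is finite and equals $30$ for $p\ge2$. There are $c,C>0$, depending only on $p,K,D$, such that the following bounds hold for all sufficiently large $n$.*

| Order | Worst-case excess error |
|---|---|
| $p=\infty$ | $\dfrac{2^{K/6}}{192D}\le n\,\mathcal E_n\le(7D)^{16DK}$ |
| $2<p<\infty$ | $(\log n)^c\le n\,\mathcal E_n\le(\log n)^C$ |
| $p=2$ | $e^{c\log n/\log\log n}\le n\,\mathcal E_n\le e^{C\log n/\log\log n}$ |
| $1<p<2$ | $\mathcal E_n=1$ |

*The upper bounds hold for every $D\ge2$ and $K\ge1$.*

**Theorem 2.** *Suppose that $w\le K$. Then $R^*$ is attained by an additive rule whose components are bounded by $(7D)^{6DK}$, and by $30K$ if $D=2$. The individual estimators of ICEA converge in $L^\infty$, and their sup norms are at all times bounded in terms of $K$ and $D$ alone.*

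In particular, the least-squares projection onto additive rules is bounded on $L^\infty$, uniformly over these designs. The next theorem shows that the threshold and the exponential dependence on $K$ both require a third agent.

**Theorem 3.** *For $K\ge3$, the quantity $\mathcal E_n(\infty,K,2)$ is within absolute constant factors of $\min\{1,K^2/n\}$. For $1<p<2$,*

$$\mathcal E_n(p,K,2)\le C K^2 n^{-(p-1)/(2p)}$$

*with an absolute constant $C$.*

The upper bounds are proved in this section and the lower bounds in Section VI.

### B. Rounding an additive rule

We use three elementary lemmas, all proved in the Appendix. The first says that the components of a good rule take their values near a few points.

**Lemma 2.** *Let $G=\sum_jg_j$ satisfy $R(G)\le1$, and let $r,\kappa>0$. For each $j$ there is a set of at most $2\kappa$ real numbers such that $g_j(Z_j)$ is within $2r$ of this set, except with probability at most $8/r^2+2\mathbb P(w>\kappa)$.*

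These points may be enormous. The second lemma finds one period that nearly divides all of them.

**Lemma 3.** *Let $r\ge1$, let $Q\ge2$ be an integer, and let $\mathcal C\subset\mathbb R$ have at most $J$ elements. There is a $\xi$ with*

$$\frac1{2rQ^{J+1}}\le\xi\le\frac1{2rQ}$$

*such that $\xi t$ is within $2/Q$ of an integer whenever $t$ is within $2r$ of $\mathcal C$.*

Given $\xi$ and a *level* $0<\eta\le\eta_*:=1/(24D^2)$, put

$$\theta=2D\eta,\qquad b=D\theta+\eta .$$

Then $b\le\frac98D\theta$ and $b\le\frac18$. Let $u_j\in[-\frac12,\frac12]$ be $\xi g_j$ minus a nearest integer, and let $h_j$ be $u_j$ clipped to $[-\theta,\theta]$. The *rounded rule* is

$$H=\xi^{-1}\sum_jh_j .$$

It is additive, and its components are bounded by $\theta/\xi$. Call agent $j$ *stray* at a point if $|u_j|>\eta$ there. Put

$$v_j=u_j-h_j,\qquad s=\sum_j|v_j|,\qquad \Gamma=\xi^2\big[(G-\phi)^2-(H-\phi)^2\big].$$

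Thus $\Gamma$ is the scaled pointwise gain from rounding.

**Lemma 4.** *Suppose that $\xi\le\eta$. At every point:*

1. *$\Gamma\ge-b^2$ and $\Gamma\ge-2bs$;*
2. *if at most one agent is stray, then $\Gamma\ge\theta s$;*
3. *if $|\xi G|>1$, then $\Gamma\ge\theta^2$.*

Rounding can therefore hurt only where two agents are stray together. This is the event that the dependence restriction controls.

### C. Bounded likelihood ratio

Suppose that $w\le K$, and let $G$ be any additive rule with $R(G)\le1$. We show that it can be rounded with no increase in risk.

Apply Lemma 2 with $\kappa=K$ and $r=6D\sqrt K$. This gives at most $J=\lfloor2DK\rfloor$ points in all. Apply Lemma 3 to these points with $Q=48D^2$, and round at level $\eta=\eta_*=2/Q$. Then $\theta=1/(12D)$, and each agent is stray with probability at most $8/r^2$.

Let $A_j$ be the event that some agent other than $j$ is stray. Since $w_j\le K$ and $\nu_j$ has the correct marginals,

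$$\mathbb P(A_j\mid Z_j)\le KD\cdot\frac8{r^2}\le\frac1{4D}.$$

Only a stray agent can have $v_j\neq0$. Parts 1 and 2 of Lemma 4 therefore give

$$\Gamma\ge\sum_j|v_j|\,\big(\theta\mathbf 1_{A_j^c}-2b\,\mathbf 1_{A_j}\big).$$

Now $v_j$ is a function of $Z_j$, and the conditional expectation of the bracket given $Z_j$ is at least

$$\frac78\cdot\frac1{12D}-\frac14\cdot\frac1{4D}>0 .$$

Hence $\mathbb E\Gamma\ge0$, that is, $R(H)\le R(G)$. The components of $H$ are bounded by

$$\theta/\xi\le\sqrt K\,(48D^2)^{2DK+1}\le\Lambda:=(7D)^{6DK}.$$

It follows that $R^*$ is the infimum of $R(Bg)$ over $\{g\in\mathcal H:|g_j|\le\Lambda\text{ for all }j\}$. This set is weakly compact and $R(Bg)$ is weakly lower semicontinuous, so the infimum is attained. Inequality (2) gives the upper bound in Theorem 1 for $p=\infty$.

By Lemma 1, $g^{(n)}$ converges in $\mathcal H$ and is bounded there in terms of $K$ and $D$. Each update has the form

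$$g_j=E_j\Big(\phi-\sum_{k\ne j}g_k\Big),$$

and $\|E_jg_k\|_\infty\le K\|g_k\|$ for $k\ne j$. So both the bound and the convergence hold in $L^\infty$. This proves Theorem 2, apart from the constant $30K$.

### D. Finite order of dependence

Now suppose only that $\mathbb Ew\le K$, which is the case for every $p\ge2$. Put $\delta=1/(12D^4)$ and define

$$a_0=1,\qquad a_{\ell+1}=2D^4\min\{3\delta a_\ell,\ \Psi(a_\ell)\}.\tag{3}$$

Then $0<a_{\ell+1}\le a_\ell/2$.

**Proposition 1.** *For each integer $L\ge1$ there is an additive rule $H$ with components bounded by $\Lambda=e^{C(K,D)L}$ such that $R(H)\le R^*+\Lambda^2a_L$.*

*Proof.* Fix an additive rule $G=\sum_jg_j$ with $R(G)\le R^*+\sigma$, where $\sigma=a_L/2$. Put

$$J=\lceil DK/\delta^2\rceil,\qquad Q=3(4D)^{L+1},\qquad\Theta=2Q^{J+1},$$

and $\eta_\ell=(4D)^\ell\cdot2/Q$. Note that $\eta_{L-1}=\eta_*$.

*Step 1: choice of the period.* The $J$ events $\{r<|G|\le\Theta r\}$, for $r=1,\Theta,\dots,\Theta^{J-1}$, are disjoint. So one of these values of $r$ satisfies

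$$\mathbb E\big[w\,\mathbf 1\{r<|G|\le\Theta r\}\big]\le\delta^2.\tag{4}$$

Let $I_i=[ir,(i+1)r)$ for $i\in\mathbb Z$. Call $I_i$ *heavy for agent $j$* if $\mathbb E[w\mathbf 1\{g_j\in I_i\}]>\delta^2$. Each agent has at most $K/\delta^2$ heavy intervals. Apply Lemma 3 to the left endpoints of all the heavy intervals. The resulting $\xi$ satisfies

$$\xi\le\eta_0,\qquad 1/\xi\le\Theta r\le\Theta^J .$$

Moreover, at any level $\eta\ge\eta_0$, agent $j$ is not stray when $g_j$ lies in one of its heavy intervals.

*Step 2: two agents are rarely stray together.* Fix $\ell<L$, and suppose that at level $\eta_\ell$ each agent is stray with probability at most $a_\ell$. Fix $j\ne k$. Let $A$ be the set of values of $Z_j$ at which $j$ is stray, and $A'$ the set of values of $Z_{-j}$ at which $k$ is stray. Then $\mu_j(A)\le a_\ell$ and $\nu_j(A')\le a_\ell$. For every event $F$, the Cauchy–Schwarz inequality gives

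$$\mu(F)\le\big(\mathbb E[w_j\mathbf 1_F]\big)^{1/2}\big((\mu_j\otimes\nu_j)(F)\big)^{1/2}.\tag{5}$$

By (4) and (5), the part of $A\times A'$ on which $r<|G|\le\Theta r$ has probability at most $\delta a_\ell$.

Put $W=\sum_{l\ne j}g_l$. The part of $A\times A'$ on which $|G|\le r$ is covered by the rectangles $A_i\times A_i'$, where

$$A_i=A\cap\{g_j\in I_i\},\qquad A_i'=A'\cap\{-W\in I_{i-1}\cup I_i\cup I_{i+1}\}.$$

The set $A_i$ is empty when $I_i$ is heavy for $j$. By (5), this part has probability at most

$$\delta\sum_i\sqrt{\mu_j(A_i)\,\nu_j(A_i')}\le\delta\sqrt{\mu_j(A)\cdot3\nu_j(A')}\le\sqrt3\,\delta a_\ell .$$

Let $\Omega_\ell$ be the event that $|\xi G|\le1$ and at least two agents are stray at level $\eta_\ell$. On this event $|G|\le\Theta r$. Combining the last two estimates with (1), and summing over pairs,

$$\mathbb P(\Omega_\ell)\le\frac{D^2}2\min\{3\delta a_\ell,\Psi(a_\ell)\}=\frac{a_{\ell+1}}{4D^2}.\tag{6}$$

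*Step 3: near-optimality reduces the stray probability.* Round at level $\eta_\ell$. The rounded rule has risk at least $R^*$, so $\mathbb E\Gamma\le\xi^2\sigma\le\theta^2\sigma$.

By Lemma 4, $\Gamma\ge-b^2$ on $\Omega_\ell$ and $\Gamma\ge0$ off $\Omega_\ell$. Off $\Omega_\ell$ we also have $\Gamma\ge\theta^2$ wherever $|u_j|>2\theta$, because $s\ge\theta$ there. Hence

$$\theta^2\big(\mathbb P(|u_j|>2\theta)-\mathbb P(\Omega_\ell)\big)-b^2\,\mathbb P(\Omega_\ell)\le\theta^2\sigma .$$

Since $2\theta=\eta_{\ell+1}$ and $1+b^2/\theta^2\le2D^2$, inequality (6) yields

$$\mathbb P(|u_j|>\eta_{\ell+1})\le a_{\ell+1}/2+\sigma\le a_{\ell+1}.$$

The hypothesis of Step 2 is trivial for $\ell=0$. By induction, it holds for every $\ell<L$.

Finally, let $H$ be the rule rounded at level $\eta_{L-1}$. Its components are bounded by $\Lambda=\Theta^J$, and

$$R(H)\le R(G)+b^2\xi^{-2}\,\mathbb P(\Omega_{L-1})\le R^*+\Lambda^2a_L .$$

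Since $\log\Theta^J\le C(K,D)L$, the proposition follows. ∎

By (2), the excess error after $n$ rounds is at most $e^{O(L)}/n$ as soon as $a_L\le1/n$. It remains to bound the number of steps that (3) takes to reach $1/n$.

*The case $2<p<\infty$.* Take $\kappa=a^{-2/p}$ in (1). Markov's inequality gives

$$\Psi(a)\le(1+K^{p-1})\,a^\gamma,\qquad\gamma=2-2/p>1 .$$

After a bounded number of halvings we have $a_\ell\le1/e$ and, from then on, $a_{\ell+1}\le a_\ell^{(1+\gamma)/2}$. So $L=O(\log\log n)$ suffices.

*The case $p=2$.* Take $\kappa=\varepsilon/a_\ell$ in (1), with $\varepsilon=L^{-1/2}$. The numbers $1/a_\ell$ at least double at each step, so

$$\sum_{\ell<L}\frac{\Psi(a_\ell)}{a_\ell}\le L\varepsilon+\mathbb E\sum_{\ell<L}\frac1{a_\ell}\mathbf 1\Big\{\frac1{a_\ell}<\frac w\varepsilon\Big\}\le L\varepsilon+\frac{2K}\varepsilon\le3K\sqrt L .$$

The inequality of arithmetic and geometric means, applied to the ratios $a_{\ell+1}/a_\ell$, gives

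$$a_L\le\big(6D^4K/\sqrt L\big)^L .$$

So $L=O(\log n/\log\log n)$ suffices. This completes the upper bounds in Theorem 1.

### E. The two-agent case

Write an additive rule as $G=g(Z_1)-h(Z_2)$. For a set $U\subset\mathbb R$ of finite Lebesgue measure, put

$$\tau_U(x)=|U\cap(-\infty,x]|-|U|/2 .$$

This function is nondecreasing, $1$-Lipschitz and bounded by $|U|/2$.

*Bounded ratio.* Let $w\le K$, and let $G$ be the bounded minimizer from Section V-C. Then $E_j(\phi-G)=0$ for $j=1,2$. For $t\in\mathbb R$ put

$$J_t=\mathbf 1\{g>t\}-\mathbf 1\{h>t\},\qquad C_t=\{J_t\ne0\}.$$

On $C_t$, the function $J_t$ has the sign of $G$, and $|g-t|\le|G|$. Since $J_t$ is additive,

$$\mathbb E[|G|\mathbf 1_{C_t}]=\mathbb E[\phi J_t]\le\mathbb P(C_t).$$

Therefore

$$\mathbb E\big[(|G|-1)_+\mathbf 1_{C_t}\big]\le\mathbb E\big[(1-|G|)_+\mathbf 1_{C_t}\big]\le\mathbb P(|g-t|\le1).\tag{7}$$

Let $U=\{t:\mathbb P(|h-t|\le15)>1/(2K)\}$. This probability integrates to $30$ over $t$, so $|U|\le60K$.

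Take $t\notin U$, and condition on a value of $Z_1$ with $|g-t|\le1$. With conditional probability at least $\frac12$ we have $|h-t|>15$, so $E_1|G|\ge7$. Also $|E_1G|=|E_1\phi|\le1$. Hence $E_1G_\pm\ge3$ and $E_1(G_\pm-1)_+\ge2$.

If $g>t$, then $G>1$ implies $C_t$. If $g\le t$, then $G<-1$ implies $C_t$. So the left side of (7) is at least twice the right side, and both must vanish. On $C_t$ we then have $|g-t|\le|G|\le1$ almost surely, so $\mathbb P(C_t)=0$. By Fubini's theorem,

$$\tau_U(g)-\tau_U(h)=\int_UJ_t\,dt=\int_{\mathbb R}J_t\,dt=G\quad\text{almost surely}.$$

Thus $G$ has components bounded by $30K$. This completes Theorem 2. With (2), it also gives the first upper bound in Theorem 3.

*Order $1<p<2$.* Let $R(G)\le1$ and $0<\varepsilon\le1$. Apply Lemma 2 to $g$ with $r=\varepsilon^{-1/2}$ and $\kappa=K\varepsilon^{-1/(p-1)}$. Let $U$ be the $3r$-neighborhood of the resulting points, and put $H=\tau_U(g)-\tau_U(h)$. The components of $H$ are bounded by $6\kappa r$.

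Pointwise, $H=\lambda G$ for some $\lambda\in[0,1]$, so

$$(\phi-H)^2\le\max\{\phi^2,(\phi-G)^2\}\le(\phi-G)^2+1 .$$

Moreover, $H=G$ when $|G|\le r$ and $g$ is within $2r$ of the points. Hence

$$R(H)\le R(G)+12/r^2+2\mathbb P(w>\kappa)\le R(G)+14\varepsilon .$$

Let $R(G)$ approach $R^*$, take $\varepsilon=n^{-(p-1)/(2p)}$, and use (2). This gives the second upper bound in Theorem 3.

## VI. Worst-Case Examples for ICEA

All the lower bounds use finite designs and exactly additive rules, so $R^*=0$.

By Pythagoras' theorem, the squared norms of all the increments made by ICEA sum to at most $\|\phi\|^2$. Each agent makes $n$ increments, so $\|g^{(n)}\|\le\sqrt n\,\|\phi\|$. For any test function $\psi$, it follows that

$$\|\phi-G_n\|\,\|\psi\|\ge\mathbb E[\phi\psi]-\sqrt n\,\|\phi\|\Big(\sum_j\|E_j\psi\|^2\Big)^{1/2}.\tag{8}$$

This argument applies to any order of visits, including a greedy order, in which each agent is visited at most $n$ times.

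### A. A cycle for two agents

Let $m=\lfloor K\rfloor\ge3$, and let $Z_1$ be uniform on $\mathbb Z/m\mathbb Z$. Let $Z_2=Z_1+1$ with probability $q\le\frac12$, and $Z_2=Z_1$ otherwise. Both marginals are uniform, so $w\le m$.

Put $f_i=\cos(2\pi i/m)$ and $\phi=f_{Z_1}\mathbf 1\{Z_2\ne Z_1\}$. This rule is additive because $\sum_if_i=0$. Take $\psi=\phi-E_1\phi$. Then $E_1\psi=0$, and $E_2\psi=q(1-q)(f_{i-1}-f_i)$ on $\{Z_2=i\}$. Hence

$$\|\phi\|^2=\frac q2,\qquad\mathbb E[\phi\psi]=\|\psi\|^2=\frac{q(1-q)}2,\qquad\|E_2\psi\|\le\frac{\sqrt2\,\pi q(1-q)}m .$$

By (8),

$$\|\phi-G_n\|\ge\|\psi\|\,\big(1-2\pi\sqrt{nq}/m\big).$$

The choice $q=\min\{\frac12,\ m^2/(16\pi^2n)\}$ gives $R(G_n)\ge q/16$. This completes Theorem 3.

### B. A doubling chain for three agents

One family of designs gives all four lower bounds in Theorem 1. Three agents observe symbols in $\{0,\dots,m\}$, and any further agents observe constants. *Layer* $0$ is the point $(0,0,0)$. For $1\le i\le m$, layer $i$ consists of the three permutations of $(i,i-1,i-1)$. Each point of layer $i$ has probability $\omega_i>0$. Each of the three agents sees the symbol $i$ with probability

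$$s_i=\omega_i+2\omega_{i+1},\qquad\text{where }\omega_{m+1}=0 .$$

A rule that takes the value $\phi_i$ on layer $i$ is additive. Indeed, give each of the three agents the component defined by

$$g(0)=\phi_0/3,\qquad g(i)=\phi_i-2g(i-1).$$

For $j\le3$, let $\nu_j$ be the average of two laws for the other two symbols. The first is their true law. The second makes them equal, with their common marginal.

Consider a point of layer $i\ge1$. If agent $j$ holds $i$, the $\nu_j$-mass of the other two symbols is at least $s_{i-1}/2$. If agent $j$ holds $i-1$, this mass is at least $\omega_i/2$. The first estimate also applies to layer $0$, with mass at least $s_0/2$. Therefore

$$w\le2/s_{i-1}\ \text{ on layer }i\ge1,\qquad w\le2/s_0\ \text{ on layer }0.\tag{9}$$

Let $\psi=(-2)^{-i}/\omega_i$ on layer $i$. For $j\le3$ and $i<m$,

$$\mathbb E[\psi\mathbf 1\{Z_j=i\}]=(-2)^{-i}+2(-2)^{-i-1}=0 .$$

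Only the symbol $m$ contributes to $E_j\psi$, and so

$$\sum_j\|E_j\psi\|^2\le D\,4^{-m}/\omega_m .\tag{10}$$

**The case $p<2$.** Take $\omega_i=2^{-i}\omega_0$, normalized to total mass one. Then $\omega_0\ge\frac14$, and (9) gives

$$\mathbb Ew^{p-1}\le3\sum_{i\ge0}\omega_i^{2-p}\le\frac3{1-2^{p-2}}=:K_0(p)^{p-1}$$

for every $m$. The rule $\phi=\omega_0\psi$ equals $(-1)^i$ on layer $i$. By (8) and (10),

$$\|\phi-G_n\|\ge1-\sqrt{nD\,2^{-m}} .$$

Letting $m\to\infty$ shows that $\mathcal E_n=1$.

For the remaining cases, let $\phi$ be the indicator of layer $0$. Suppose that

$$\omega_0\le\min_{i\ge1}\omega_i\qquad\text{and}\qquad4Dn\,\omega_0\le4^m\omega_m .\tag{11}$$

Then $\mathbb E[\phi\psi]=1$, $\|\phi\|^2=\omega_0$ and $\|\psi\|^2\le2/\omega_0$. By (8) and (10),

$$R(G_n)\ge\omega_0/8 .\tag{12}$$

**The case $p=\infty$.** Let $m=\lfloor K/6\rfloor$ and $n\ge4^m$. Take

$$\omega_0=\frac{4^m}{24Dmn},\qquad\omega_i=\frac{1-\omega_0}{3m}\ge\frac1{6m}\quad(i\ge1).$$

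Then (9) gives $w\le6m\le K$, and (11) holds. Since $4^m/m\ge2^{m+1}\ge2^{K/6}$, inequality (12) is the required bound.

**The cases $2\le p<\infty$.** Let $m\ge3$ be the largest integer such that

$$(4m)^m\le n\quad\text{if }p=2,\qquad 36^{\,p^m}\le n\quad\text{if }p>2 .$$

Take $\omega_0=4^m/(48Dn)$ and $\omega_2=1/36$. For $3\le i\le m-1$, take

$$\omega_i=\omega_{i-1}/m\quad\text{if }p=2,\qquad\omega_i=\omega_{i-1}^{\,p}\quad\text{if }p>2 .$$

The choice of $m$ ensures that $\omega_0\le\omega_{m-1}$. The layers specified so far have total mass less than $\frac12$. Divide the remaining mass equally between layers $1$ and $m$, so that $\omega_1=\omega_m\ge1/12$. Then (11) holds.

By (9), $w\le24$ on layers $0,1,2$ and $m$. In both cases $\sum_{i=3}^{m-1}\omega_i/\omega_{i-1}^{p-1}\le1$. Hence

$$\mathbb Ew^{p-1}\le24^{p-1}+3\cdot2^{p-1}\le30^{p-1}.$$

By (12), $n\mathcal E_n\ge4^m/(384D)$. Here $m$ is of order $\log n/\log\log n$ for $p=2$, and of order $\log\log n$ for $p>2$. This completes Theorem 1.

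## VII. Extensions and Limitations

### A. Unbounded rules and shared features

Suppose that $\mathbb E|\phi|^q\le1$ for some $q>2$. Truncating $\phi$ at height $t$ gives

$$\|G_n-\Pi\phi\|\le t\,\mathcal E_n^{1/2}+t^{1-q/2}.$$

Hence $\|G_n-\Pi\phi\|^2\le4\mathcal E_n^{1-2/q}$. This covers the polynomial rules of [1].

Suppose next that the feature sets overlap only in a block that every agent observes, as is always the case for two agents. ICEA then runs separately for each value of that block. The upper bounds on the excess error hold whenever the conditional designs satisfy the dependence restriction.

### B. Limitations

Other patterns of overlap in continuous features typically make the ratios $w_j$ undefined. They are covered by Lemma 1, but not by the three theorems. The results concern exact conditional expectations and do not address sampling error. We have not optimized the dependence on $D$ or the constants $c$ and $C$. The exponent for two agents with $p<2$ is not claimed to be sharp.

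## VIII. Conclusions

A bound on the $\chi^2$ dependence among the agents guarantees that ICEA approaches the best additive rule at the rate $n^{-1+o(1)}$, uniformly over designs and bounded hidden rules. With three or more agents, no Rényi divergence of lower order gives any uniform guarantee. A bounded likelihood ratio gives the rate $1/n$ and uniformly bounded individual estimators. The constant is quadratic in that bound for two agents and exponential for three or more, and changing the order in which the agents are visited does not remove this cost.

## IX. Appendix

*Proof of Lemma 1.* We use the resolvent approach to products of projections (see [17]), applied here to $S$. The contour estimate is that of El-Fallah and Ransford [18].

Complexify the spaces. Pythagoras' theorem gives $\|f\|^2-\|Tf\|^2=\|\Delta f\|^2$. Also $B^*f=(E_jf)_j$ and $E_jf=d_j+\sum_{k<j}E_jd_k$, so

$$\|B^*f\|\le D\|\Delta f\| .$$

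Let $|z|>1$, $g\in\mathcal H$ and $f=(z-T)^{-1}Bg$. Then

$$\tfrac12\|\Delta f\|^2\le\|f\|^2-\|Tf\|\,\|f\|\le|\langle(z-T)f,f\rangle|=|\langle g,B^*f\rangle|\le D\|g\|\,\|\Delta f\| .$$

Thus $\|\Delta(z-T)^{-1}B\|\le2D$. Since $T=I-B\Delta$ and $S=I-\Delta B$,

$$(z-S)^{-1}=(z-1)^{-1}\big[I-\Delta(z-T)^{-1}B\big].$$

The norm of this operator is at most $(2D+1)/|z-1|$. For $n\ge1$, integrate over the circle $|z|=\varrho$ with $\varrho^2=1+2/n$:

$$(n+1)\|S^n\|=\Big\|\frac1{2\pi i}\oint z^{n+1}(z-S)^{-2}\,dz\Big\|\le\frac{(2D+1)^2\varrho^{n+2}}{\varrho^2-1}\le(2D+1)^2\,\frac{e(n+2)}2 .$$

This gives $\|S^n\|\le14D^2$.

Put $e_n=\|T^nBg\|^2$. Since $BS=TB$,

$$e_n=\langle S^ng,\,B^*T^nBg\rangle\le14D^3\|g\|\,(e_n-e_{n+1})^{1/2}.$$

As long as $e_{n+1}>0$, the quantity $1/e_n$ therefore increases by at least $(14D^3\|g\|)^{-2}$ at each step. This is the stated rate.

Finally, $S^n(I-S)g=\Delta T^nBg$ has squared norm $e_n-e_{n+1}$, which tends to zero. By the mean ergodic theorem for power-bounded operators, $\mathcal H$ is the direct sum of $\ker(I-S)$ and the closure of the range of $I-S$. Hence $S^n$ converges strongly. ∎

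*Proof of Lemma 2.* Since $\|G\|\le2$, the event $F=\{|G|\le r,\ w\le\kappa\}$ fails with probability at most $4/r^2+\mathbb P(w>\kappa)$. By Markov's inequality, $\mathbb P(F\mid Z_j)\ge\frac12$ except with probability at most twice this number.

Put $W=\sum_{k\ne j}g_k$. If $\mathbb P(F\mid Z_j=z)\ge\frac12$, then $t=g_j(z)$ satisfies

$$\nu_j(|t+W|\le r)\ge\frac1{2\kappa}.$$

Numbers $t$ with this property that are more than $2r$ apart define disjoint events. A maximal family of such numbers therefore has at most $2\kappa$ members, and every number with the property is within $2r$ of one of them. ∎

*Proof of Lemma 3.* Let $\xi_0=1/(2rQ^{J+1})$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le q\le Q^J$ such that $q\xi_0c$ is within $1/Q$ of an integer for every $c\in\mathcal C$. Take $\xi=q\xi_0$, and note that $2r\xi\le1/Q$. ∎

*Proof of Lemma 4.* Put $Y=\sum_jh_j-\xi\phi$ and $V=\sum_jv_j$. Then $|Y|\le b\le\frac18$ and $|V|\le s$, and for some integer $N$,

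$$\Gamma=(Y+V+N)^2-Y^2 .$$

In particular, $\Gamma\ge-b^2$. There are three cases.

- If $N=0$, then $\Gamma\ge2YV\ge-2bs$.
- If $N\ne0$ and $s\le\frac12$, then $|Y+V+N|\ge\frac38$, so $\Gamma\ge\frac18$.
- If $s>\frac12$, then $\Gamma\ge-b^2\ge-2bs$.

This proves part 1.

For part 2, we may assume that $s>0$. Then exactly one $v_j$ is nonzero, and $s\le\frac12$. By symmetry, suppose that $v_j>0$. Then $h_j=\theta$ and $|h_k|\le\eta$ for $k\neq j$, so $Y\ge\theta-D\eta=\theta/2$. If $N=0$, then $\Gamma\ge2YV\ge\theta s$. If $N\ne0$, then $\Gamma\ge\frac18\ge\theta s$.

For part 3, $|\xi G-\xi\phi|\ge\frac78$, so $\Gamma\ge\frac34\ge\theta^2$. ∎
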